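\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsthm,amsmath,amssymb,hyperref}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Covers for Near-Zero Sets over Valued Fields\\
and Worst-Case Decomposition of Symmetric Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f(x)=\sum_{i=1}^r w_i\,(v_i\cdot x)^d$ be a symmetric tensor of order $d$ and rank at most $r$ in
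$n$ dimensions. The weights may have any sign, and nothing is assumed about the vectors. We give a
deterministic algorithm that, from exact evaluations of $f$, writes $f$ as a linear combination of
$M=2^{O(\log^4(rd))}$ powers of linear forms in time $\poly(n,M)$. To our knowledge, earlier algorithms
that output a sum of powers, with any number of terms, take time exponential in $r^{\Omega(1)}$ in the worst
case. Our algorithm uses only linear algebra and works over every field of characteristic zero.

The algorithm follows the covering method of Diakonikolas and Kane, which requires non-negative weights. We
replace non-negativity by two statements about an arbitrary polynomial ideal of codimension $k$. First, its
near-zeros over valued fields lie close to explicit rational varieties of dimension $O(\log k)$. Second,
these near-zeros determine the ideal up to nilpotents of order $O(\log^2 k)$. The latter is a
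Brian\c{c}on--Skoda theorem whose exponent does not depend on the number of variables.

The same method gives quasi-polynomial time algorithms for learning one-hidden-layer networks with unknown
polynomial activations from queries, for fitting a signed atomic measure to moments, and for converting a
commutative read-once branching program into a sum of products of univariate polynomials.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

The method of moments reduces many estimation problems to the following task: given access to the tensor
$\sum_{i=1}^r w_i v_i^{\otimes d}$, find a short list of weighted vectors that produces it. Most algorithms
for this task assume that the $v_i$ are random, separated, or non-degenerate in some other sense.

Diakonikolas and Kane~\cite{DK20} showed that such assumptions can be avoided when the weights are
non-negative. From the moments they compute a space of polynomials of small codimension that nearly vanish
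on the $v_i$. They prove that the near-zero set of any such space has a small cover, and they fit the data
by a combination of the points of the cover. This gives quasi-polynomial time algorithms whose hypotheses
have quasi-polynomially many components. Later work reached polynomial time for several of their
applications~\cite{LL22,DK25,DDWZ26}, again for non-negative weights.

In this paper we ask whether non-negativity is what makes worst-case decomposition tractable. With signed
weights, large groups of components can cancel, and the polynomials computed from the moments need not vanish
on any $v_i$. A cancellation of this kind is the obstacle for odd activations noted in~\cite[Section~7]{DK20}.
With exact access, the signed problem is the reconstruction problem for sums of powers of linear forms, a
basic question in algebraic complexity.

We show that, given exact access, the signed problem also has a quasi-polynomial time algorithm with
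quasi-polynomially many components. This holds for every order $d$ and every configuration of vectors.

\subsection{Overview for Our Approach}

The differential operators with constant coefficients that annihilate $f$ form an ideal $J$. The quotient
by $J$ is a commutative algebra $A$. Its dimension $k$ equals the dimension of the space of partial
derivatives of $f$, so $k\le r(d+1)$. The algebra can be computed from evaluations of $f$. To decompose $f$,
it suffices to find a small set of points such that every polynomial of degree at most $d$ vanishing on the
set belongs to $J$.

Exact zeros do not provide such a set. The form $x_1^{d-1}x_2$ is a signed sum of $d$ powers. For $d\ge3$, its
annihilators of degree less than $d$ are the multiples of $\partial_2^2$, and their common zeros only yield
multiples of $x_1^d$. The missing information is carried by the \emph{near}-zero $(1,\epsilon)$, at which
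$\partial_2^2$ is much smaller than $\partial_2$. We therefore study near-zeros with infinitesimal errors,
that is, with coordinates in a valued field. The proof has three steps.

\begin{enumerate}
\item \emph{Near-zeros exist.} If a polynomial is as small as $J$ at every near-zero of $J$, then its $R$-th
power lies in $J$, where $R=O(\log^2k)$.

\item \emph{Near-zeros can be covered.} A near-zero with error $\delta$ is within distance about
$\delta^{1/\log k}$ of one of a few explicit varieties of dimension $O(\log k)$. This yields a set $\cX_1$ of
$(kd)^{O(\log k)}$ ordinary points such that every polynomial of degree at most $d$ vanishing on $\cX_1$
satisfies the hypothesis of Step~1.

\item \emph{The remaining error can be removed.} By the first two steps, $\cX_1$ accounts for $A$ up to an
ideal whose $R$-th power is zero. Linear combinations of $O(R)$ vectors, taken from $\cX_1$ and the coordinate
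vectors, then account for all of $A$.
\end{enumerate}

Valued fields appear only in the analysis. The algorithm never computes a near-zero.

\subsection{Main Result: Decomposing Products in a Commutative Algebra}

All of our algorithms follow from one theorem. Throughout, $K$ is a field of characteristic zero.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given $d\ge1$ and the multiplication table of a commutative unital
$K$-algebra $A$ of dimension $k\ge2$, runs in time $(kd)^{O(\log^3k)}$ and outputs linear functionals
$\lambda_1,\dots,\lambda_M:A\to K$ and elements $C_1,\dots,C_M\in A$, with $M\le(kd)^{O(\log^3k)}$, such that
\[
a_1a_2\cdots a_m=\sum_{i=1}^M\lambda_i(a_1)\lambda_i(a_2)\cdots\lambda_i(a_m)\,C_i
\qquad\text{for all } 0\le m\le d \text{ and } a_1,\dots,a_m\in A .
\]
\end{theorem}

For $A=K^k$, the coordinate functionals satisfy this identity. The theorem is of interest for algebras with many
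nilpotent elements, such as the algebra of any form. Step~1 of its proof has the following formulation in
commutative algebra, where $\overline J$ denotes the integral closure of $J$.

\begin{theorem}\label{thm:bs-intro}
Let $J\subset K[Z_1,\dots,Z_n]$ be an ideal with $\dim_K K[Z]/J=k$, and let $h=\lfloor\log_2k\rfloor+1$. Then
$(\overline J)^{\,h(12h+1)}\subseteq J$.
\end{theorem}

\paragraph{Very Brief Proof Overview.}
The classical Brian\c{c}on--Skoda theorem~\cite{BS74,LS81} gives Theorem~\ref{thm:bs-intro} with exponent
$n$. We apply it only to $O(\log k)$ generic elements of the algebra, and obtain nearly consistent values for
these elements. Any $h$ elements satisfy a multilinear relation, because $2^h>k$. Hence, once fewer than $h$
of the values are fixed, a single rational function predicts the value of a fresh generic element. We show
that this function is nearly additive and nearly multiplicative, and correct it to a near-zero of the whole
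ideal. The same kind of relation gives the parametrizations in Step~2.

\paragraph{Discussion.}
The exponent in Theorem~\ref{thm:bs-intro} must grow at least logarithmically. For
$J=(Z_1^2,\dots,Z_n^2)$ we have $k=2^n$ and $\overline J=(Z_1,\dots,Z_n)^2$, so the exponent must exceed
$n/2$. For homogeneous ideals containing a regular sequence of $n$ quadrics, a logarithmic exponent follows
from the Eisenbud--Green--Harris conjecture, a proof of which was recently given in~\cite{Ope26}. We need
arbitrary ideals and do not use that work.

The plan of finding relations by counting dimensions and then covering their near-zeros is due
to~\cite{DK20}. Our cover is a valued-field analogue of theirs at logarithmic degree, with a different
proof. Fixing a few values until the others are determined is familiar from correlation
rounding~\cite{BRS11}. Correcting a map that is generically a homomorphism goes back to Weil~\cite{Wei55} and
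to Blum, Luby and Rubinfeld~\cite{BLR93}.

\subsection{Applications: Decomposition with Signed Weights}

\subsubsection{Decomposing Symmetric Tensors}

We identify a symmetric tensor of order $d$ with a form $f$ of degree $d$. Its \emph{Waring rank} is the least
$r$ such that $f$ is a linear combination of $r$ powers of linear forms.

\paragraph{Prior Work on Decomposing Symmetric Tensors.}
Efficient algorithms are known when $d>2r$, and for generic or non-degenerate
components~\cite{IK99,Kay12,MSS16,KS19,GKS20}. In the worst case, computing the rank is NP-hard already for
$d=3$~\cite{Shi16}. Bhargava, Saraf and Volkovich~\cite{BSV21} find a shortest decomposition in polynomial time
for constant $r$. Peleg, Shpilka and Volk~\cite{PSV24} give a fixed-parameter algorithm, with at least
exponential dependence on $r$. The recent algorithms of~\cite{ST26,KST26} apply to more general sums of
powers, and recover the summands when $d$ exceeds a polynomial in $r$.

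If more than $r$ terms are allowed, one can reduce to $r$ variables and interpolate, at a cost of
$\binom{r+d-1}{d}$ terms. One can also learn $f$ in polynomial time as a branching
program~\cite{BBB00,KS06}, but this does not give a decomposition. For $r^{\Omega(1)}\le d\le r$, we know of no
earlier algorithm that finds a decomposition of any length in time $2^{r^{o(1)}}$.

\begin{theorem}[Worst-Case Decomposition]\label{thm:tensor}
Let $f\in K[x_1,\dots,x_n]$ be a form of degree $d\ge2$ whose Waring rank over some extension of $K$ is at most
$r$. There is a deterministic algorithm that, given $n,d,r$ and evaluation access to $f$, runs in time
$\poly(n)\,2^{O(\log^4(rd))}$ and outputs $\tilde w_i\in K$ and $\tilde v_i\in K^n$ with
\[
f(x)=\sum_{i=1}^{M}\tilde w_i\,(\tilde v_i\cdot x)^d,\qquad M\le2^{O(\log^4(rd))}.
\]
\end{theorem}

\noindent (See Theorem~\ref{thm:general} for a more general statement.) The queries are non-adaptive. Over
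$\Q$, the time bound holds for bit operations, up to a polynomial in the length of the answers to the queries.

The theorem has two limitations. Like the hypotheses of~\cite{DK20}, the output has more than $r$ terms. Unlike
their algorithms, ours needs exact values, and we make no claim about noise.

\subsubsection{Learning Polynomial Networks and Signed Measures}

\begin{theorem}\label{thm:networks}
Each of the following tasks can be performed deterministically in time $\poly(n,M)$, where
$M=2^{O(\log^4(2rd))}$.
\begin{itemize}
\item[(i)] Given evaluation access to $F(x)=\sum_{i=1}^r\sigma_i(v_i\cdot x)$, where the $\sigma_i$ are unknown
polynomials of degree at most $d$, output a network of the same form with at most $M$ units that equals $F$.
\item[(ii)] Let $\nu$ be a signed measure on $\R^n$ with $r$ atoms. Given the moments of degree at most $d$
of chosen one-dimensional projections of $\nu$, output a signed measure with at most $M$ atoms that agrees with
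$\nu$ on all polynomials of degree at most $d$.
\end{itemize}
\end{theorem}

\subsubsection{Diagonalizing Commutative Branching Programs}

A \emph{commutative read-once oblivious algebraic branching program} (ROABP) of width $w$ is an expression
$a^TM_1(x_1)\cdots M_n(x_n)\,b$. Here the $M_j$ are $w\times w$ matrices of univariate polynomials, all of whose
coefficient matrices commute. If these matrices are diagonal, the program is a sum of $w$ products of
univariate polynomials.

\paragraph{Prior Work on Branching Programs and Border Rank.}
Ramya and Tengse~\cite{RT22} studied whether commutative ROABPs are stronger than diagonal ones. They related
the question to the gap between Waring rank and the partial derivative measure of~\cite{NW96}. Bhargava and
Tengse~\cite{BT24} built commutative ROABPs from spaces of partial derivatives.

\begin{theorem}\label{thm:roabp}
A commutative ROABP of width $w\ge2$ in $n$ variables can be converted to a diagonal ROABP of width
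$M=(wn)^{O(\log^3w)}$, deterministically, in time polynomial in $M$ and the size of the input.
\end{theorem}

Forbes~\cite{For16} conjectured that Waring rank is polynomially bounded by the degree, the number of variables
and the border Waring rank $r$. The published bounds are $d\cdot4^r$~\cite{DGI24} and
$d\cdot r^{O(\sqrt r)}$~\cite{Shp25}. Our algorithm also applies to limits of rank-$r$ forms, so a bound of
$d\cdot2^{O(\log^4r)}$ follows as a by-product (Corollary~\ref{cor:border}). A version of
Theorem~\ref{thm:main} with polynomial $M$ would prove the conjecture. We do not know whether it holds.

\subsection{Organization}

Section~\ref{sec:prelims} collects notation and standard tools. Section~\ref{sec:geom} proves that near-zeros
exist and that they can be covered. Section~\ref{sec:strategy} derives Theorem~\ref{thm:main}.
Sections~\ref{sec:tensor} and~\ref{sec:roabp} contain the applications. The Appendix proves a routine fact about
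valuations.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Basic Notation and Definitions.}
Logarithms are in base $2$, and $[n]=\{1,\dots,n\}$. Running times count arithmetic operations and zero tests in
$K$. Until the end of Section~\ref{sec:strategy}, $A$ is a commutative unital $K$-algebra with basis
$e_1,\dots,e_k$, and
\[
h=\lfloor\log k\rfloor+1,\qquad R=h(12h+1).
\]
For a commutative $K$-algebra $E$, we identify an element of $A\otimes E$ with its $k$ coordinates in $E$. Let
$\pi:K[Y_1,\dots,Y_k]\to A$ be the homomorphism with $\pi(Y_i)=e_i$, and let $J=\ker\pi$. For $a\in A$, let
$\ell_a$ be the linear form with $\pi(\ell_a)=a$. The ideal $J$ is generated by $1-\ell_1$ and the polynomials
$Y_iY_j-\ell_{e_ie_j}$, since every polynomial is congruent to a linear form modulo these.

\subsection{Tools from Linear Algebra}

We often use the fact that a polynomial of degree less than $D$ in each variable is determined by its values on a
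grid with $D$ points per coordinate.

\begin{lemma}\label{lem:chain}
Let $T$ be a tuple of indeterminates and $a_1,\dots,a_h\in A\otimes K[T]$. There are nonzero polynomials
$F_j\in K[T,X_1,\dots,X_j]$, for $0\le j\le h$, multilinear in $X$, such that $F_h(T;a_1,\dots,a_h)=0$ and for
each $j\in[h]$ either $F_j=F_{j-1}$ or
\[
F_j=F_{j-1}X_j+G_{j-1}\qquad\text{with } G_{j-1}\in K[T,X_1,\dots,X_{j-1}].
\]
In the second case we call $j$ \emph{active}. In all these polynomials, each nonzero coefficient of a monomial
in $X$ is, up to sign, a minor of the $k\times2^h$ matrix with columns $\prod_{i\in S}a_i$, for $S\subseteq[h]$.
\end{lemma}

\begin{proof}
The matrix has more columns than rows. Take a largest nonsingular square submatrix and one further column.
Cramer's rule gives a nontrivial relation among these columns whose coefficients are signed minors. This is
$F_h$. Given $F_j$, let $F_{j-1}$ be the coefficient of $X_j$ in $F_j$ if that coefficient is nonzero, and let
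$F_{j-1}=F_j$ otherwise.
\end{proof}

\subsection{Tools from Valuation Theory}

A \emph{valued field} will mean a field $L\supseteq K$ with a valuation $v:L\to\R\cup\{\infty\}$ that is zero on
$K^\times$. Thus $v(ab)=v(a)+v(b)$, $v(a+b)\ge\min\{v(a),v(b)\}$, and $v(a)=\infty$ only for $a=0$. Elements of
large valuation should be thought of as small. We write $\cO_L=\{a:v(a)\ge0\}$, and the residue field is
$\cO_L/\{a:v(a)>0\}$. The valuation of a vector is the least valuation of an entry.

The \emph{Gauss valuation} of a polynomial $P\in L[T]$ is the least valuation of a coefficient, and is also
written $v(P)$. It extends to a valuation of $L(T)$. A tuple $\beta$ with $v(\beta)\ge0$ in a valued extension of
$L$ is \emph{generic over $L$} if its residues are algebraically independent over the residue field of $L$. We
can always adjoin generic tuples, by passing to $L(T)$. The following is standard; see the Appendix.

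\begin{fact}\label{fact:generic}
\begin{itemize}
\item[(i)] A tuple $\beta$ is generic over $L$ if and only if $v(P(\beta))=v(P)$ for all $P\in L[T]$. The same
equality then holds for rational functions.
\item[(ii)] The tuple $(\beta,\beta')$ is generic over $L$ if and only if $\beta$ is generic over $L$ and $\beta'$
is generic over $L(\beta)$.
\item[(iii)] If $\beta$ is generic over $L$ and $\psi:K^s\to K^{s'}$ is a surjective polynomial map, then
$\psi(\beta)$ is generic over $L$.
\item[(iv)] Let $L$ have transcendence degree at most $t$ over a subfield $L_0\supseteq K$. If the tuples
$\beta_1,\dots,\beta_{t+1}$, in a valued extension of $L$, are jointly generic over $L_0$, then one of them is
generic over $L$.
\end{itemize}
\end{fact}

An element $P$ lies in the \emph{integral closure} $\overline I$ of an ideal $I$ if it satisfies an equation
$P^s+c_1P^{s-1}+\dots+c_s=0$ with $c_i\in I^i$. We use two classical results.

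\begin{theorem}\label{thm:classical}
Let $B$ be a polynomial ring in $N\ge1$ variables over a field, and let $I\subset B$ be a nonzero ideal.
\begin{itemize}
\item[(i)] {\rm(\cite{BS74,LS81}; see \cite[Section~13.3]{HS06})}
$(\overline I)^N\subseteq\overline{I^N}\subseteq I$.
\item[(ii)] {\rm(\cite[Section~6.8]{HS06})} If $P\notin\overline I$, there is a discrete valuation $v$ of the
fraction field of $B$, non-negative on $B$, such that $v(P)<v(Q)$ for all $Q\in I$.
\end{itemize}
\end{theorem}

\begin{definition}[Near-zeros]
Let $L$ be a valued field and $p\in\cO_L^k$. The \emph{precision} of $p$ is $\mu(p)=\min_{P\in J}v(P(p))$. We
call $p$ a \emph{near-zero} if $\mu(p)>0$. We write $\chi_p:A\to\cO_L$ for the $K$-linear map
$a\mapsto\ell_a(p)$.
\end{definition}

Our generators of $J$ give
\begin{equation}\label{eq:mu}
\mu(p)=\min\Big\{v(\chi_p(1)-1),\ \min_{i,j}v\big(\chi_p(e_ie_j)-\chi_p(e_i)\chi_p(e_j)\big)\Big\}.
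\end{equation}
Since $P-\ell_{\pi(P)}\in J$, we also have
\begin{equation}\label{eq:eval}
v\big(P(p)-\chi_p(\pi(P))\big)\ge\mu(p)\qquad\text{for all }P\in K[Y].
\end{equation}

\section{Main Geometric Results}\label{sec:geom}

\subsection{Existence of Near-Zeros}

\begin{theorem}\label{thm:exist}
If $u\in A$ and $u^R\ne0$, then there are a valued field $L$ and a point $p\in\cO_L^k$ with
$v(\chi_p(u))<\mu(p)$.
\end{theorem}

\paragraph{Detailed Proof Overview.}
We set up $2h$ independent copies of a test for being a homomorphism. Each copy involves six elements of the
algebra. Theorem~\ref{thm:classical} assigns values to all these elements so that every relation among them
nearly holds. We then go along the chain of Lemma~\ref{lem:chain}, at each step substituting one element and its
value so that $F_j$ stays large. This must fail at some step, because $F_h$ is a relation. At that step, solving
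$F_j=0$ for $X_j$ nearly predicts all six values of one copy of the test. The values may depend on the parameters
of the tests, so it matters that this copy is generic over the values used before it.
Fact~\ref{fact:generic}(iv) provides such a copy. The predictor then passes every generic test, and we correct it
to a linear map.

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
\emph{Step 1: Values for the test elements.}
A \emph{block} is a tuple $\beta=(y,y',\alpha)$ of $2k+1$ indeterminates, where $y$ and $y'$ have $k$ entries
each. Let $E$ be the field of rational functions over $K$ in $2h$ disjoint blocks. The \emph{test elements} of a
block are
\[
y,\qquad y',\qquad y+y',\qquad \alpha y,\qquad yy',\qquad y+u\qquad\in A\otimes E .
\]
Each is the image of $\beta$ under a surjective polynomial map $K^{2k+1}\to K^k$.

Let $B$ be the polynomial ring over $E$ with one variable $Z_z$ for each of the $12h$ test elements $z$, and one
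more variable $U$. Let $I$ be the kernel of the $E$-algebra homomorphism $B\to A\otimes E$ that sends $Z_z$ to $z$
and $U$ to $u$. By hypothesis $(U^h)^{12h+1}\notin I$. Theorem~\ref{thm:classical}(i) gives
$U^h\notin\overline I$. By part~(ii), the fraction field $\Omega$ of $B$ has a valuation $v$, non-negative on $B$,
such that
\begin{equation}\label{eq:vI}
v(Q)>h\eta\quad\text{for all }Q\in I,\qquad\text{where }\eta=v(U)\in[0,\infty).
\end{equation}
The nonzero elements of $E$ are units of $B$, so they have valuation zero. In particular, any collection of blocks
is jointly generic over the field generated by $K$ and the other blocks. We write $a\equiv b$ if $v(a-b)>\eta$.

\medskip\noindent\emph{Step 2: A rational function that passes generic tests.}

\begin{claim}\label{claim:g}
There are a valued field $L$ and a rational function $g$ over $L$ in $k$ variables such that, for every
$(y,y',\alpha)$ generic over $L$,
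\begin{gather}
v(g(y))\ge0,\qquad g(y+y')\equiv g(y)+g(y'),\qquad g(\alpha y)\equiv\alpha\,g(y),\label{eq:lin}\\
g(yy')\equiv g(y)\,g(y'),\qquad v\big(g(y+u)-g(y)\big)=\eta .\label{eq:mult}
\end{gather}
\end{claim}

\begin{proof}
Let $T=(T_1,\dots,T_h)$, where each $T_j$ is a new $k$-tuple of indeterminates, regarded as an element of
$A\otimes K[T]$. Apply Lemma~\ref{lem:chain} with $a_j=T_j$. Give $\Omega(T)$ the Gauss valuation.

We try to choose test elements $x_1,x_2,\dots$ from distinct blocks so that, with $c_i=Z_{x_i}$,
\begin{equation}\label{eq:inv}
v\big(F_j(x_1,\dots,x_j,T_{j+1},\dots,T_h;\,c_1,\dots,c_j)\big)\le j\eta .
\end{equation}
This holds for $j=0$, as $F_0$ is a nonzero polynomial over $K$. It cannot hold for $j=h$: the element
$F_h(x_1,\dots,x_h;c_1,\dots,c_h)$ of $B$ maps to $F_h(x_1,\dots,x_h;x_1,\dots,x_h)=0$, so it lies in $I$ and
\eqref{eq:vI} applies. Hence there are $j\in[h]$ and a choice of $x_1,\dots,x_{j-1}$ that satisfies
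\eqref{eq:inv} for $j-1$ and cannot be extended.

Let $L_0$ be the field generated over $K$ by the $j-1$ blocks used so far, and let
$L_1=L_0(c_1,\dots,c_{j-1})$. At least $j$ blocks are unused, and they are jointly generic over $L_0$. By
Fact~\ref{fact:generic}(iv), some unused block $\beta$ is generic over $L_1$. Put $L=L_1(T_{j+1},\dots,T_h)$. Since
$T$ is generic over $\Omega\supseteq L_1(\beta)$, Fact~\ref{fact:generic}(ii) shows that $\beta$ is generic over
$L$. By part~(iii), so is each of its test elements.

Consider the polynomial
\[
H(T_j)=F_{j-1}(x_1,\dots,x_{j-1},T_j,T_{j+1},\dots,T_h;\,c_1,\dots,c_{j-1})\in L[T_j].
\]
For each test element $z$ of $\beta$ we have $v(H(z))=v(H)\le(j-1)\eta$. If $j$ were not active, any such $z$ would
extend our choice. So $j$ is active. Let $G\in L[T_j]$ be obtained from $G_{j-1}$ by the same substitution, and
set $g=-G/H$. With $x_j=z$, the quantity inside \eqref{eq:inv} equals $H(z)\,(Z_z-g(z))$. Since no extension is
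possible, its valuation exceeds $j\eta$. Therefore
\[
g(z)\equiv Z_z\qquad\text{for all six test elements $z$ of $\beta=(y,y',\alpha)$.}
\]
Each $Z_z$ has non-negative valuation, and $I$ contains
\[
Z_{y+y'}-Z_y-Z_{y'},\qquad Z_{\alpha y}-\alpha Z_y,\qquad Z_{yy'}-Z_yZ_{y'},\qquad Z_{y+u}-Z_y-U .
\]
By \eqref{eq:vI}, these four elements are $\equiv0$. This proves \eqref{eq:lin} and \eqref{eq:mult} at $\beta$.
Each of those statements concerns the valuation at $\beta$ of a fixed rational function over $L$. By
Fact~\ref{fact:generic}(i), they hold at every tuple generic over $L$.
\end{proof}

\noindent\emph{Step 3: Correction to a near-zero.}
Adjoin $k$-tuples $b_1,\dots,b_k$ that are jointly generic over $L$, and let $L'=L(b_1,\dots,b_k)$. Their
determinant has valuation zero, so they form a basis of $A\otimes\cO_{L'}$. Let $\chi$ be the
$\cO_{L'}$-linear functional with $\chi(b_i)=g(b_i)\in\cO_{L'}$. We extend it linearly to larger valued fields.

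We show that $g(y)\equiv\chi(y)$ whenever $y$ is generic over $L'$. Write $y=\sum_i\alpha_ib_i$. The change of
basis is invertible over $\cO_{L'}$, so $(\alpha_1,\dots,\alpha_k)$ is generic over $L'$. The $\alpha_i$ and $b_i$
are therefore jointly generic over $L$. By Fact~\ref{fact:generic}(iii), so is the pair
$\big(\sum_{i<s}\alpha_ib_i,\ \alpha_sb_s\big)$ for each $2\le s\le k$. Repeated use of \eqref{eq:lin} gives
\[
g(y)\equiv\sum_ig(\alpha_ib_i)\equiv\sum_i\alpha_i\,g(b_i)=\chi(y).
\]

Now let $(y,y')$ be generic over $L'$. Then $yy'$ and $y+u$ are also generic over $L'$, so \eqref{eq:mult} gives
$\chi(yy')\equiv\chi(y)\chi(y')$ and $v(\chi(u))=\eta$. The expression $\chi(yy')-\chi(y)\chi(y')$ is a bilinear
polynomial in $(y,y')$ with coefficients $\chi(e_ie_j)-\chi(e_i)\chi(e_j)\in L'$. By Fact~\ref{fact:generic}(i),
all these coefficients have valuation greater than $\eta$. Hence $\chi(aa')\equiv\chi(a)\chi(a')$ for all
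$a,a'\in A$.

In particular $\chi(u)(\chi(1)-1)\equiv0$. Since $v(\chi(u))=\eta$, we get $v(\chi(1)-1)>0$, and so
$v(\chi(1))=0$. Then $\chi(1)(\chi(1)-1)\equiv0$ gives $\chi(1)\equiv1$. By \eqref{eq:mu}, the point
$p=(\chi(e_1),\dots,\chi(e_k))$ satisfies $\mu(p)>\eta=v(\chi_p(u))$.
\end{proof}

We will combine Theorem~\ref{thm:exist} with polarization.

\begin{fact}\label{fact:polar}
If $V\subseteq A$ is a subspace and $u^R=0$ for all $u\in V$, then every product of $R$ elements of $V$ is zero.
\end{fact}

\begin{proof}
The coefficient of $t_1\cdots t_R$ in $(t_1u_1+\dots+t_Ru_R)^R$ is $R!\,u_1\cdots u_R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bs-intro}]
Write $J'$ for the given ideal, let $A=K[Z]/J'$, and let $z_i\in A$ be the image of $Z_i$. Let $u$ be the image of
some $P\in\overline{J'}$. By Fact~\ref{fact:polar}, it suffices to show that $u^R=0$. If not, take $p$ from
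Theorem~\ref{thm:exist} and put $q=(\chi_p(z_1),\dots,\chi_p(z_n))$. Apply \eqref{eq:eval} after substituting
$\ell_{z_i}$ for $Z_i$. This gives $v(Q(q))\ge\mu(p)$ for all $Q\in J'$, and $v(P(q))=v(\chi_p(u))<\mu(p)$.
Evaluate an equation of integral dependence for $P$ at $q$. The term $P(q)^s$ has strictly smaller valuation than
every other term, which is impossible.
\end{proof}

\subsection{Explicit Covers for Near-Zeros}

\begin{theorem}\label{thm:cover}
Let $k\ge2$. In time $k^{O(h)}$ one can compute a list $\cG$ of at most $hk^{2h}$ rational maps
$\gamma=(N_1/Q,\dots,N_k/Q)$ over $K$ with the following properties.
\begin{itemize}
\item[(i)] Each $\gamma$ has fewer than $h$ variables, and $N_1,\dots,N_k,Q$ have degree at most $k$ in each
variable.
\item[(ii)] Let $L$ be a valued field, $p\in\cO_L^k$, and $\eta$ a real number with $0<h\eta\le\mu(p)$. Then there
are $\gamma\in\cG$ and a point $c$ over $\cO_L$ such that $Q(c)\ne0$ and $v(p-\gamma(c))\ge\eta$.
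\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:chain} with $T=(\tau_1,\dots,\tau_h)$ and $a_j=\sum_{i=1}^k\tau_j^{i-1}e_i$. The resulting
polynomials have degree at most $k(k-1)$ in each $\tau_j$. They can be computed in time $k^{O(h)}$: evaluate the
matrix on the grid $[k^2]^h$ to find a largest nonsingular submatrix, and interpolate the required minors.

A member of $\cG$ is specified by three choices:
\begin{itemize}
\item an active index $j$;
\item values $t_i\in[k^2]$ for all $i\ne j$;
\item one of the $k^2$ disjoint intervals $S=\{ak+1,\dots,ak+k\}$, where $0\le a<k^2$.
\end{itemize}
Write $t[s]$ for the point with coordinates $t_i$ for $i\ne j$ and with $j$-th coordinate $s$. We discard the choice
if $F_{j-1}(t[s];X)$ is the zero polynomial for some $s\in S$. Otherwise we define
$\gamma=(\gamma_1,\dots,\gamma_k)$, in the variables $X=(X_1,\dots,X_{j-1})$, by the Vandermonde system
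\begin{equation}\label{eq:gamma}
\sum_{i=1}^ks^{i-1}\gamma_i(X)=-\frac{G_{j-1}(t[s];X)}{F_{j-1}(t[s];X)},\qquad s\in S .
\end{equation}
Property~(i) holds with $Q=\prod_{s\in S}F_{j-1}(t[s];X)$, since $F_{j-1}$ and $G_{j-1}$ are multilinear in $X$.

For~(ii), let $\xi(\tau)=\sum_ip_i\tau^{i-1}$ and
\[
\Phi_j(\tau_1,\dots,\tau_h)=F_j\big(\tau_1,\dots,\tau_h;\ \xi(\tau_1),\dots,\xi(\tau_j)\big).
\]
This polynomial has coefficients in $\cO_L$ and degree less than $k^2$ in each variable. We have $v(\Phi_0)=0$.
Because $F_h(T;a_1,\dots,a_h)=0$, each coefficient of $\Phi_h$ is the value at $p$ of an element of $J$. Hence
$v(\Phi_h)\ge h\eta$. Let $j\ge1$ be least with $v(\Phi_j)\ge j\eta$. Then $v(\Phi_{j-1})\le(j-1)\eta$, and in
particular $j$ is active.

Divide $\Phi_{j-1}$ by a coefficient of least valuation and reduce it to the residue field, which contains $\Q$.
The result is a nonzero polynomial of degree less than $k^2$ in each variable. We can choose $t_i\in[k^2]$, for
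$i\ne j$, so that it remains a nonzero polynomial in $\tau_j$. It then has fewer than $k^2$ roots, so one of our
intervals $S$ contains none of them. For all $s\in S$,
\[
v\big(\Phi_{j-1}(t[s])\big)=v(\Phi_{j-1})\le(j-1)\eta,\qquad v\big(\Phi_j(t[s])\big)\ge j\eta .
\]
Put $c=(\xi(t_1),\dots,\xi(t_{j-1}))$, which does not depend on $s$. Then $F_{j-1}(t[s];c)=\Phi_{j-1}(t[s])\ne0$.
So this choice was not discarded, and $Q(c)\ne0$. By \eqref{eq:gamma},
\[
\sum_{i=1}^ks^{i-1}\big(p_i-\gamma_i(c)\big)=\xi(s)+\frac{G_{j-1}(t[s];c)}{F_{j-1}(t[s];c)}
=\frac{\Phi_j(t[s])}{\Phi_{j-1}(t[s])},
\]
and the right side has valuation at least $\eta$ for every $s\in S$. The inverse of the Vandermonde matrix has
entries in $\Q\subseteq\cO_L$. Hence $v(p-\gamma(c))\ge\eta$.
\end{proof}

\section{From Covers to Decompositions}\label{sec:strategy}

In this section we prove Theorem~\ref{thm:main}. We construct three finite subsets of $K^k$.
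\begin{enumerate}
\item $\cX_0$ consists of the points $\gamma(c)$, where $\gamma\in\cG$, all coordinates of $c$ lie in
$[k(d+1)+1]$, and $Q(c)\ne0$.
\item $\cX_1$ consists of the points $x+z$, where $x\in\cX_0$ and $z\in\{0,\dots,d\}^k$ has at most $h$ nonzero
entries.
\item $\cX$ consists of the points $\sum_{i=1}^{2R}t_ix_i$, where $t_i\in\{0,\dots,d\}$ and each $x_i$ is a point
of $\cX_1$ or a coordinate vector.
\end{enumerate}
We have $|\cX_1|\le(kd)^{O(h)}$, and so $|\cX|\le(kd)^{O(hR)}=(kd)^{O(\log^3k)}$.

\subsection{Decomposition up to Nilpotents}

\begin{lemma}\label{lem:nilp}
If $P\in K[Y]$ has degree at most $d$ and vanishes on $\cX_1$, then $\pi(P)^R=0$.
\end{lemma}

\begin{proof}
The polynomial $P$ vanishes on every axis-parallel affine subspace of dimension at most $h$ through a point of
$\cX_0$. Hence each partial derivative $P'$ of $P$ of order less than $h$, including $P$ itself, vanishes on
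$\cX_0$. For $\gamma\in\cG$, the polynomial $Q^{d+1}\cdot(P'\circ\gamma)$ is divisible by $Q$ and has degree at most
$k(d+1)$ in each variable. It vanishes on the whole grid used to define $\cX_0$, so it is zero. Thus
$P'\circ\gamma=0$.

We claim that $v(P(p))\ge\mu(p)$ for every valued field $L$ and every $p\in\cO_L^k$. This is clear if $\mu(p)=0$.
Otherwise take any real $\eta$ with $0<h\eta\le\mu(p)$, and take $\gamma$ and $c$ from Theorem~\ref{thm:cover}. Then
$\gamma(c)\in\cO_L^k$. The Taylor expansion of $P$ at $\gamma(c)$ has coefficients in $\cO_L$ and no terms of order
less than $h$. Therefore $v(P(p))\ge h\eta$, and the claim follows.

By \eqref{eq:eval}, $v(\chi_p(\pi(P)))\ge\mu(p)$ for all $p$. Theorem~\ref{thm:exist} now gives $\pi(P)^R=0$.
\end{proof}

\subsection{Removing the Nilpotents}

\begin{proposition}\label{prop:hit}
If $P\in K[Y]$ has degree at most $d$ and vanishes on $\cX$, then $\pi(P)=0$.
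\end{proposition}

\begin{proof}
Let $V\subseteq A$ be the image under $\pi$ of the polynomials of degree at most $d$ that vanish on $\cX_1$, and let
$\fn$ be the ideal generated by $V$. By Lemma~\ref{lem:nilp} and Fact~\ref{fact:polar}, $\fn^R=0$. For a polynomial
$P'$ of degree at most $d$, the class of $\pi(P')$ modulo $\fn$ is a linear function of the values of $P'$ on $\cX_1$.
Write $a(y)=\sum_iy_ie_i$ for $y\in K^k$, and take $P'=(y\cdot Y)^m$. We find elements $b_x\in A$ such that
\begin{equation}\label{eq:modn}
a(y)^m=\sum_{x\in\cX_1}(x\cdot y)^m\,b_x\pmod{\fn}\qquad\text{for all $y$ and all $0\le m\le d$.}
\end{equation}

Choose a basis of $A$ adapted to the filtration $A\supseteq\fn\supseteq\dots\supseteq\fn^R=0$. The matrix of
multiplication by $a(y)$ is $D(y)+N(y)$, where $D(y)$ is block diagonal, $N(y)$ is strictly block triangular with at
most $R$ blocks on each side, and both are linear in $y$. The blocks of $D(y)$ describe the action on the quotients
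$\fn^i/\fn^{i+1}$, which are annihilated by $\fn$. By \eqref{eq:modn}, every entry of $D(y)^m$ is thus a linear
combination of the forms $(x\cdot y)^m$ with $x\in\cX_1$.

In the expansion of $(D+N)^m$, every word with at least $R$ factors $N$ is zero. The other words have the form
$D^{m_0}ND^{m_1}\cdots ND^{m_s}$ with $s<R$. Each entry of such a word is a linear combination of products of at most
$R$ powers $(x\cdot y)^{m_i}$ and fewer than $R$ coordinates of $y$. Such a product is a monomial of degree $m$ in
linear forms $x_1\cdot y,\dots,x_{2R}\cdot y$, where each $x_i$ is a point of $\cX_1$ or a coordinate vector. Up to a
nonzero factor, this monomial is a coefficient of $\big(\sum_it_i\,x_i\cdot y\big)^m$, viewed as a polynomial in $t$.
By interpolation on $\{0,\dots,d\}^{2R}$, it is a linear combination of the forms $(x\cdot y)^m$ with $x\in\cX$.

Applying $(D+N)^m$ to $1\in A$, we obtain elements $C_{x,m}\in A$ with
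$a(y)^m=\sum_{x\in\cX}(x\cdot y)^m\,C_{x,m}$. Comparing coefficients in $y$ shows that
\begin{equation}\label{eq:homog}
\pi(P_m)=\sum_{x\in\cX}P_m(x)\,C_{x,m}\qquad\text{for every form $P_m$ of degree $m\le d$.}
\end{equation}
Finally, $P$ vanishes on a full grid in the span of each tuple $x_1,\dots,x_{2R}$, and hence on the span itself. So each
homogeneous part of $P$ vanishes on $\cX$, and \eqref{eq:homog} gives $\pi(P)=0$.
\end{proof}

\subsection{Computing the Coefficients}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute $\cG$ and $\cX$. Let $W_m$ be the subspace of the product algebra $K^{\cX}\times A$ formed by the pairs
$(P|_{\cX},\pi(P))$ with $\deg P\le m$. The space $W_{m+1}$ is spanned by $W_m$ and its products with the images of
$Y_1,\dots,Y_k$. We can therefore compute, for $m=0,\dots,d$ in turn, a basis of $W_m$ made of images of monomials.
This takes time $\poly(|\cX|,k,d)$.

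By Proposition~\ref{prop:hit}, the projection $W_d\to K^{\cX}$ is injective. Solving a linear system, we find elements
$C_x\in A$ such that
\[
\pi(P)=\sum_{x\in\cX}P(x)\,C_x\qquad\text{whenever }\deg P\le d .
\]
Put $\lambda_x(a)=\ell_a(x)$. Taking $P=\ell_{a_1}\cdots\ell_{a_m}$ gives the required identity.
\end{proof}

Over $\Q$, every number that the algorithm keeps is obtained from the input in a constant number of rounds. Each round
evaluates determinants or polynomials of degree $\poly(k,d)$, or solves a linear system. The bit complexity is
therefore polynomial in $(kd)^{\log^3k}$ and the length of the input.

\section{Symmetric Tensors, Networks and Signed Measures}\label{sec:tensor}

\subsection{Setup}

For $f\in K[x_1,\dots,x_n]$, let $\partial(f)$ be the dimension of the span of $f$ and its partial derivatives of all
orders. This number does not change when the field is extended.

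\begin{theorem}\label{thm:general}
Let $f$ have degree at most $d$, and let $\partial(f)\le k$, where $k\ge2$. There is a deterministic algorithm that,
given $n,d,k$, evaluates $f$ at $\poly(n)(kd)^{O(\log k)}$ integer points fixed in advance, runs in time
$\poly(n)(kd)^{O(\log^3k)}$, and outputs $\tilde w_i\in K$ and $\tilde v_i\in K^n$ such that
\begin{equation}\label{eq:out}
f(x)=\sum_{i=1}^M\tilde w_i\sum_{m=0}^d\frac{(\tilde v_i\cdot x)^m}{m!},\qquad M\le(kd)^{O(\log^3k)} .
\end{equation}
\end{theorem}

Let $P\in K[Z_1,\dots,Z_n]$ act on polynomials as the differential operator $P(\partial)$. Let $A$ be the quotient of
$K[Z]$ by the annihilator of $f$, and let $z_i\in A$ be the image of $Z_i$. This is the classical apolar
algebra~\cite{IK99}, and $\dim A=\partial(f)$. The functional $\varphi(P)=(P(\partial)f)(0)$ is well defined on $A$. A
polynomial is zero if all its derivatives vanish at the origin, so the bilinear form $\varphi(aa')$ on $A$ is
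non-degenerate. Taylor's formula reads
\begin{equation}\label{eq:taylor}
f(x)=\sum_{m=0}^d\frac1{m!}\,\varphi\big((x_1z_1+\dots+x_nz_n)^m\big).
\end{equation}

\subsection{Dimension Reduction}

We need a small spanning set for $A$ that does not depend on $f$. We combine the rank condenser of Gabizon and
Raz~\cite{GR08} with the small-support argument used by Forbes and Shpilka~\cite{FS13}. Put
$Z(\tau)=\sum_{i=1}^n\tau^iZ_i$. For $t\in[nk^2+1]$, consider the monomials of degree at most $d$ in the $k$ linear
forms $Z(t),Z(t^2),\dots,Z(t^k)$ that involve at most $\log k$ of these forms. Let $\cM$ be the set of all these
polynomials, over all $t$. Then $|\cM|\le n\,(kd)^{O(\log k)}$.

\begin{lemma}\label{lem:span}
The image of $\cM$ spans $A$.
\end{lemma}

\begin{proof}
Let $s\le k$ be the dimension of the span of $z_1,\dots,z_n$. In a suitable basis of this span, the coordinates of the
image of $Z(\tau)$ are polynomials $q_1(\tau),\dots,q_s(\tau)$ of distinct degrees at most $n$. By the rearrangement
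inequality, the expansion of $\det(q_a(\tau^b))_{a,b\in[s]}$ has a unique term of largest degree. So this determinant
is a nonzero polynomial of degree at most $nk^2$. For some $t\in[nk^2+1]$, the images of $Z(t),\dots,Z(t^k)$ therefore
span all the $z_i$, and generate $A$.

Fix a monomial order in these $k$ generators. The monomials whose images are not spanned by smaller monomials give a
basis of $A$, and this set is closed under taking divisors. A monomial that involves $j$ generators has at least $2^j$
divisors, so $j\le\log k$ for each basis monomial. Monomials of degree greater than $d$ annihilate $f$, so the basis
lies in $\cM$.
\end{proof}

\subsection{Moment Computation}

\begin{lemma}\label{lem:algebra}
From $\poly(n)(kd)^{O(\log k)}$ evaluations of $f$ at integer points fixed in advance, and in time of the same order,
one can compute a basis of $A$, its multiplication table, the coordinates of $1,z_1,\dots,z_n$, and the functional
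$\varphi$.
\end{lemma}

\begin{proof}
If $P=\prod_{i=1}^s(q_i\cdot Z)^{m_i}$, then $\varphi(P)$ is $\prod_im_i!$ times the coefficient of $\prod_it_i^{m_i}$
in $f(\sum_it_iq_i)$. It can be computed from $(d+1)^s$ evaluations. We compute $\varphi(PP'P'')$ and $\varphi(Z_iP)$
for all $P,P',P''\in\cM$ and $i\in[n]$. In each case $s=O(\log k)$.

By Lemma~\ref{lem:span} and non-degeneracy, the linear map $a\mapsto(\varphi(aP))_{P\in\cM}$ is injective on $A$.
Since $1\in\cM$, we know its value on each element of $\cM$, on each product of two such elements, and on each $z_i$.
Gaussian elimination selects a basis from $\cM$ and expresses the other elements in it. The values of $\varphi$ on the
basis are among those already computed.
\end{proof}

\subsection{Putting it Together}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Compute $A$ by Lemma~\ref{lem:algebra}. If $\dim A\le1$, then $f$ is constant, and one term with $\tilde v_1=0$
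suffices. Otherwise run the algorithm of Theorem~\ref{thm:main}, and output
\[
\tilde w_i=\varphi(C_i),\qquad\tilde v_i=(\lambda_i(z_1),\dots,\lambda_i(z_n)).
\]
For $m\le d$ we have $(\sum_jx_jz_j)^m=\sum_i(\tilde v_i\cdot x)^m\,C_i$. Substituting this in \eqref{eq:taylor}
gives \eqref{eq:out}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:tensor} and~\ref{thm:networks}]
Let $f=\sum_{i=1}^r\sigma_i(v_i\cdot x)$ with $\deg\sigma_i\le d$. Every derivative of $f$ lies in the span of the
polynomials $(v_i\cdot x)^m$ with $m\le d$. So Theorem~\ref{thm:general} applies with $k=r(d+1)$. This proves
Theorem~\ref{thm:networks}(i). Taking the part of degree $d$ in \eqref{eq:out} proves Theorem~\ref{thm:tensor}.

For Theorem~\ref{thm:networks}(ii), let $f(x)=\sum_{m\le d}\frac1{m!}\int(v\cdot x)^m\,d\nu(v)$. This polynomial has the
form above, and $f(x)$ is determined by the moments of the projection of $\nu$ along $x$. Comparing coefficients in
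\eqref{eq:out} shows that the measure with mass $\tilde w_i$ at $\tilde v_i$ has the same moments as $\nu$ up to
degree $d$.
\end{proof}

\section{Commutative Branching Programs and Border Rank}\label{sec:roabp}

\begin{proof}[Proof of Theorem~\ref{thm:roabp}]
The coefficient matrices generate a commutative unital algebra $A$ of dimension at most $w^2$. A basis is found in
polynomial time by multiplying by generators until the span stops growing. If $\dim A=1$, the program is already
diagonal. Otherwise apply Theorem~\ref{thm:main} with $d=n$, and apply each $\lambda_i$ to matrix polynomials
coefficient by coefficient. By multilinearity,
\[
a^TM_1(x_1)\cdots M_n(x_n)\,b=\sum_{i=1}^M(a^TC_ib)\prod_{j=1}^n\lambda_i(M_j(x_j)).\qedhere
\]
\end{proof}

A complex form has \emph{border Waring rank} at most $r$ if it is a limit of forms of Waring rank at most $r$.

\begin{corollary}\label{cor:border}
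A form over $\C$ of degree $d$ and border Waring rank $r\ge2$ has Waring rank at most $d\cdot2^{O(\log^4r)}$.
\end{corollary}

\begin{proof}
Matrix rank is lower semicontinuous, so $\partial(f)\le r(d+1)$. If $d<r$, Theorem~\ref{thm:general} gives the bound.
For $d\ge r$ we use \cite[Lemma~10]{DGI24}, restated as \cite[Lemma~2.8]{Shp25}. It writes $f$ as a sum of forms
$\ell_i^{d-r_i+1}g_i$, where $\ell_i$ is linear, $\sum_ir_i=r$, and the $i$-th summand has border Waring rank at most
$r_i$. In coordinates with $\ell_i=x_1$, this summand is $\sum_{j<r}x_1^{d-j}g_{ij}(x_2,\dots,x_n)$ with $g_{ij}$ of
degree $j$. Up to a scalar, $g_{ij}$ is obtained by differentiating $d-j$ times in $x_1$ and setting $x_1=0$. So it has
border Waring rank at most $r$, and by the first case it is a combination of $2^{O(\log^4r)}$ powers $\ell^j$. Each
binary form $x_1^{d-j}\ell^j$ is a combination of at most $d+1$ powers.
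\end{proof}

\appendix

\section{Omitted Proofs and Facts}

\subsection{Proof of Fact~\ref{fact:generic}}

(i) Scale a nonzero polynomial $P$ so that $v(P)=0$. Then $v(P(\beta))=0$ exactly when the reduction of $P$ does not
vanish at the residues of $\beta$. This holds for all such $P$ exactly when the residues are algebraically independent.

\smallskip\noindent
(ii) Write $P(T,T')=\sum_\alpha P_\alpha(T)\,T'^\alpha$. If $\beta$ is generic over $L$, then $P(\beta,T')$ has Gauss
valuation $\min_\alpha v(P_\alpha(\beta))=v(P)$. Every polynomial over $L(\beta)$ is a scalar multiple of one of the
form $P(\beta,T')$. Both directions now follow from~(i).

\smallskip\noindent
(iii) Since $K$ is infinite and $\psi$ is surjective, the components of $\psi$ are algebraically independent
polynomials over $K$. They remain so over the residue field of $L$, which contains $K$. The residues of $\psi(\beta)$
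are the values of these polynomials at algebraically independent elements.

\smallskip\noindent
(iv) Let $\kappa_0\subseteq\kappa$ be the residue fields of $L_0$ and $L$. By~(i), elements of $L$ whose residues are
algebraically independent over $\kappa_0$ are algebraically independent over $L_0$. So $\kappa$ has transcendence
degree at most $t$ over $\kappa_0$. Let $\bar\beta_i$ be the residue of $\beta_i$, and let $t_i$ be the transcendence
degree of $\kappa(\bar\beta_1,\dots,\bar\beta_i)$ over $\kappa_0(\bar\beta_1,\dots,\bar\beta_i)$. Then
$t\ge t_0\ge t_1\ge\dots\ge t_{t+1}\ge0$, so $t_i=t_{i-1}$ for some $i$. By additivity of transcendence degree,
adjoining $\bar\beta_i$ raises the transcendence degree of $\kappa(\bar\beta_1,\dots,\bar\beta_{i-1})$ by as much as
that of $\kappa_0(\bar\beta_1,\dots,\bar\beta_{i-1})$, namely by the length of $\beta_i$. Hence $\bar\beta_i$ is
algebraically independent over $\kappa$. \qed

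\end{document}
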